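# Exponential Locality of Regression Splines With Unrestricted Knots

Claude

*Autonomous unpublished manuscript*

Fast knot selection relies on the principle that a new knot alters a least squares spline only nearby. Existing proofs require many observations under every B-spline. We remove this requirement. For an equally spaced design and any knot sequence, the change at a design point decays exponentially in the number of disjoint intervening stretches that hold at least as many observations as spline parameters. The constants depend only on the order $m$. It follows that the decay is exponential in the number of intervening knots once every B-spline support exceeds $m$ design spacings by a fixed margin, and we show that this threshold is sharp. For independent uniform design points and nonrandom knots, exponential decay in the number of knots holds at the design points, with a random constant of bounded mean and no condition on the number or spacing of the knots. For equally spaced designs we also bound, without mesh ratios, the errors of local fitting and of the local model selector.

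KEY WORDS: B-spline; Hat matrix; Knot addition; Local fitting; Mesh ratio.

## 1. INTRODUCTION

Suppose that a regression function $f$ is to be recovered from observations
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\ldots,n,\tag{1}$$
by a least squares spline of order $m$ with $k$ interior knots. A search for good knots compares many fits that differ in one knot. The search is cheap if each comparison can be made locally.

Zhou and Shen (2001) built an algorithm on this principle and supported it with two theorems for the design $x_i=(i-1)/n$. Both assume that $h_n\to\infty$, where $h_n$ is the length of the shortest B-spline support, measured in design spacings. Their Theorem 1 asserts that the effect of a new knot decays exponentially in the number of intervening knots. Their Theorem 2 compares local and global fits, and its bound contains the square root of a mesh ratio.

Related statistical results, such as those of Zhou, Shen, and Wolfe (1998) and Huang (2003), assume a bounded mesh ratio and a growing number of observations per knot interval. More is known for projection with respect to Lebesgue measure. Shadrin (2001) proved de Boor's conjecture that this projection is bounded in the maximum norm independently of the knots. Ciesielski (2000) and Passenbrunner and Shadrin (2014) deduced decay estimates for the inverse Gram matrix. Passenbrunner (2014) obtained the corresponding estimate for the insertion of one knot. Keryan and Passenbrunner (2020) extended Shadrin's theorem to certain nonatomic measures.

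A perturbation argument transfers such estimates to equally spaced data when $h_n$ is large. It gives nothing when knots are about as dense as observations, because the sample Gram matrix may then be singular. Yet an adaptive search produces such knots near jumps and spikes. This article covers that range.

1. For the equally spaced design, we bound the effect of a new knot at the design points with no hypothesis on the knots. As a consequence, $h_n\to\infty$ can be replaced by $h_n\ge m+\delta$ for any fixed $\delta>0$, but not by $h_n\ge m$.
2. For a uniform random design and nonrandom knots, we obtain decay at the design points for every sample size and every knot sequence.
3. For the equally spaced design, we remove the mesh ratio from the bound for local fitting, and we bound the error of the local model selector.

We also correct the amplitude in the first theorem of Zhou and Shen, which is not valid as printed.

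Section 2 fixes notation, and Section 3 explains the method. Section 4 states the upper bounds, and Section 5 shows in what sense they are sharp. Section 6 concludes. All proofs are in the Appendix.

## 2. SPLINE REGRESSION

Fix $m\ge2$ and knots $\mathbf t=(0=t_0<t_1<\cdots<t_{k+1}=1)$. Extend them to $t_{1-m},\ldots,t_{k+m}$ so that each endpoint occurs $m$ times. Let $S=S(m,\mathbf t)$ consist of the $C^{m-2}$ functions that are polynomials of degree less than $m$ on each $I_j=[t_j,t_{j+1})$. The normalized B-splines $N_1,\ldots,N_{k+m}$ form a basis of $S$. They are nonnegative and sum to one, and $N_u$ has support $[t_{u-m},t_u]$. We put
$$h_n=n\min_{1\le u\le k+m}(t_u-t_{u-m}).$$

Let $X\subset[0,1)$ be the set of design points, let $X_j=X\cap I_j$, and let $n_j=|X_j|$. The design is *equally spaced* if $x_i=(i-1)/n$. Write $\hat f(\cdot;\mathbf t)$ for any minimizer of $\sum_i(y_i-s(x_i))^2$ over $s\in S$. The minimizer need not be unique, but its values on $X$ are. They are given by the hat matrix $P=(P(x,z))_{x,z\in X}$. All upper bounds below hold for arbitrary responses, so no assumption on $f$ or on the errors is needed.

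## 3. NEW IDEAS IN THE ANALYSIS OF LOCALITY

### 3.1 Counting Surplus Observations

A *run* is a union $I[a,b]=I_a\cup\cdots\cup I_b$ of consecutive knot intervals. On a run of $q$ intervals, a spline has $q+m-1$ parameters. Call the run *ample* if it contains at least $q+m-1$ design points. Define
$$d(i,j)=\text{the largest number of disjoint ample runs lying strictly between } I_i \text{ and } I_j .$$
This number is at most $|i-j|$ and does not decrease as $j$ moves away from $i$. It changes by at most one when either argument changes by one.

Let $L$ be the least positive integer such that every run of $L$ intervals is ample. Then $L\le k+2$, since the condition is vacuous for $k+2$, and
$$d(i,j)\ge |i-j|/L-1.\tag{2}$$

Exponential decay is classically proved by truncating a B-spline series and using orthogonality (Douglas, Dupont, and Wahlbin 1975; de Boor 1976a; Demko 1977). That argument needs the data to control the coefficients at the point of truncation, which may fail here. We let the point of truncation depend on the spline. In an ample run, a spline cannot overshoot its data values between every pair of adjacent design points, because its derivative would change sign too often. We truncate at a gap where there is no overshoot. Counting zeros to exploit a surplus of samples is familiar from sampling theory; see Aldroubi and Gröchenig (2000) for uniform knots.

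### 3.2 From Sums of Squares to Pointwise Bounds

The argument just described controls sums of squares. A direct conversion to pointwise bounds would cost a square root of a mesh ratio. To avoid this, we discard the poorly sampled B-splines and substitute the remaining coefficients into the normal equations for Lebesgue measure. The resulting errors need not be small, but they are bounded by local norms that are already known to decay. One application of Shadrin's theorem then gives the correct scale.

## 4. EFFECTS OF KNOT ADDITION AND LOCAL SPLINE APPROXIMATION

In this section, $c_m>0$ and $\gamma_m\in(0,1)$ depend only on $m$.

### 4.1 Effects of Knot Addition

Add a knot $t^*\in(t_{i^*},t_{i^*+1})$ to obtain $\mathbf t^*$, and let
$$\psi=\hat f(\cdot;\mathbf t^*)-\hat f(\cdot;\mathbf t).$$
Let $\rho_1\le\rho_2\le\cdots$ be the distances from $t^*$ to the members of the extended sequence $\mathbf t$. Define the amplitude
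$$g=\frac{\rho_1\cdots\rho_{m-1}}{(m-1)!}\,\bigl|\hat f^{(m-1)}(t^*+;\mathbf t^*)-\hat f^{(m-1)}(t^*-;\mathbf t^*)\bigr|.$$

**Theorem 1.** Let the design be equally spaced. For every $n$, $\mathbf t$, $t^*$, and $j$,
$$|\psi(x)|\le c_m\,\gamma_m^{\,d(i^*,j)}\,g\qquad\text{if }x\in X_j.\tag{3}$$
Moreover, $g\le c_m\sup_{[0,1]}|\psi|$.

The last inequality shows that $g$ is never of larger order than the change that it is used to bound.

The amplitude printed by Zhou and Shen (2001) uses instead the jumps at the old knots $t_{i^*}$ and $t_{i^*+1}$. To see that it needs correction, take $y_i=(x_i-t^*)_+^{m-1}$, with $0<i^*<k$ and at least $m$ design points in every interval of $\mathbf t^*$. The refined fit is exact and both of those jumps vanish, but $\psi\ne0$.

The next result recovers the exponent $|i^*-j|$ and covers points outside the design.

**Corollary 1.** Let the design be equally spaced, and let $x$ be any point of $[t_j,t_{j+1}]$.

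(a) If $h_n\ge m+\delta$ with $0<\delta\le1$, then
$$|\psi(x)|\le c_{m,\delta}\,\gamma_m^{\,\delta|i^*-j|/m^2}g,$$
where $c_{m,\delta}$ depends only on $m$ and $\delta$. For $x\in X_j$, it can be replaced by $c_m$.

(b) If $m$ is even, $t_1,\ldots,t_k$ are design points, and $n_0,n_k\ge m$, then $|\psi(x)|\le c_m\gamma_m^{|i^*-j|}g$.

Part (b) applies to cubic splines whose knots are selected among the design points away from the two ends, however closely they are packed. All of these statements are deterministic, so the knots may depend on the responses.

For a random design, no counting is needed.

**Theorem 2.** Let $x_1,\ldots,x_n$ be independent and uniform on $[0,1)$, and let $\mathbf t$ be any nonrandom knot sequence. For each $i^*$ there is a function $\Xi$ of the design, with $E\,\Xi\le c_m$, such that almost surely
$$|\psi(x)|\le\Xi\,\gamma_m^{|i^*-j|}g\qquad\text{if }x\in X_j,$$
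simultaneously for all $j$, all responses, and all $t^*\in(t_{i^*},t_{i^*+1})$. In addition, $E\max_{x\in X_j}\sum_z|P(x,z)|\le c_m$ for every $j$.

Here and below, an empty maximum is zero. The theorem allows $k$ to be proportional to $n$, or larger than $n$.

### 4.2 Local Spline Regression

Let $W=I[a,b]\ne[0,1)$. Let $\hat f_W$ be a least squares spline with knots $t_a,\ldots,t_{b+1}$, computed from the observations in $W$. For $a\le j\le b$, put
$$d_W(j)=\min\{d(a-1,j),\,d(j,b+1)\},$$
omitting the first entry if $a=0$ and the second if $b=k$.

Let $r=y-\hat f(\cdot;\mathbf t)$ be the residual vector. Obtain $\bar r$ by fitting to $r$ a separate least squares polynomial of degree less than $m$ on each knot interval. Put $H=\max_{X\cap W}|\bar r|$. Like the amplitude in the second theorem of Zhou and Shen, $H$ is built from local weighted averages of residuals.

**Theorem 3.** Let the design be equally spaced. For every $n$, $\mathbf t$, and $W$,
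$$\max_{x\in X}\sum_{z\in X}|P(x,z)|\le c_m\sqrt L,\tag{4}$$
and, for $a\le j\le b$,
$$|\hat f(x;\mathbf t)-\hat f_W(x)|\le c_m\sqrt L\;\gamma_m^{\,d_W(j)}H\qquad\text{if }x\in X_j.\tag{5}$$
If $h_n\ge4m^3$ and $a+m\le j\le b-m$, then (5) holds for all $x\in I_j$.

When $h_n\ge2m-1$, we have $L\le m$. The constants then depend only on $m$, whatever the mesh ratio. Inequality (4) is a discrete counterpart of Shadrin's theorem.

### 4.3 Local Approximation of the Model Selector

Let $\Delta$ be the reduction in the residual sum of squares due to $t^*$. The selector used by Zhou and Shen accepts the knot when $\Delta$ exceeds twice the error variance. Their algorithm replaces $\Delta$ by the reduction $\Delta_W$ in a local fit.

**Theorem 4.** Let the design be equally spaced. For every $n$, $\mathbf t$, $t^*$, and $W\supset I_{i^*}$,
$$\bigl|\sqrt\Delta-\sqrt{\Delta_W}\bigr|\le c_m\,\gamma_m^{\,d_W(i^*)}\Bigl(\sum_{x\in X}r(x)^2\Bigr)^{1/2}.$$

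By (2), a window with $O(L\log n)$ knots on each side makes the factor in front of the residual norm smaller than any prescribed power of $1/n$.

## 5. EXAMPLES SHOWING SHARPNESS

**Theorem 5.** There is a constant $c\in(0,1)$, depending only on $m$, for which the following statements hold for equally spaced designs.

(a) For all integers $q,R\ge1$, there are a sample size, a knot sequence with $k\ge qR$ and $L\le m^2q$, a new knot in $I_0$, and responses such that $|\psi(x)|\ge c^Rg>0$ at some $x\in X_k$.

(b) For every integer $q\ge1$, there are a sample size and a knot sequence with $L\le m^2q$ and $\max_x\sum_z|P(x,z)|\ge c\sqrt q$.

(c) No bound $|\psi(x)|\le C\gamma^{|i^*-j|}g$ for $x\in X_j$, with fixed $C$ and $\gamma<1$, holds for all knot sequences with $h_n=m$. For odd $m$, this remains true when the knots are design points and $n_0,n_k\ge m$.

Consider the class of knot sequences with $L\le L_0$, where $L_0\ge m^2$. By (2), (3), and part (a), its worst decay exponent per knot has exact order $1/L_0$. By (4) and part (b), its largest hat matrix norm has exact order $\sqrt{L_0}$. Part (c) shows that the threshold and the parity condition in Corollary 1 are both necessary.

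## 6. CONCLUSION

For equally spaced data, a surplus of observations over parameters is enough to make a regression spline local. Neither a bounded mesh ratio nor an invertible Gram matrix is required. For uniform random data and fixed knots, locality at the design points holds in expectation without any surplus condition. We have not optimized the constants, so the results do not prescribe a numerical window size. We have also not treated nonuniform design densities, or data-dependent knots under a random design.

## APPENDIX: PROOFS

We begin with four lemmas. Lemma A.1 finds a place at which a spline can be truncated, and Lemma A.2 deduces the decay of sums of squares. Lemma A.3 converts this into pointwise decay. Lemma A.4 is used for local fits.

The positive constants $C,c,K$ and the constants $\gamma,\theta\in(0,1)$ depend only on $m$. The values of $C,c,\gamma$ may change from line to line.

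Multiply the axis by $n$, which leaves $P$, $d$, and $g$ unchanged. In the *lattice case*, $X=\mathbb Z\cap[t_0,t_{k+1})$. In this case we allow arbitrary real endpoints in the lemmas, so that they also apply to local fits. In the *random case*, $X$ consists of $n$ independent uniform points of $[0,n)$.

Let $\nu(A)=|X\cap A|$. Let $\langle\cdot,\cdot\rangle$ be the Euclidean inner product on $\mathbb R^X$, and $e_z$ the unit vector at $z$. Write $\|\cdot\|_{p,A}$ for the $\ell_p$ norm on $X\cap A$. The set $I_l$ is empty if $l\notin[0,k]$. Put $E_u=[t_{u-m},t_u)$ and $w_u=|E_u|$, and let $J_u$ be a longest knot interval in $E_u$. We use the following known facts.

**(F1)** If $s=\sum c_uN_u$ and $J\subset E_u$ is a subinterval of one knot interval, then
$$|c_u|\le C(w_u/|J|)^{m-1}\sup_J|s|.$$
This follows from the dual functional formula of de Boor and Fix (1973) and Markov's inequality for polynomials.

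**(F2)** For any knots, the matrix $\Gamma=(\int N_uN_v)$ satisfies $|(\Gamma^{-1})_{uv}|\le C\theta^{|u-v|}/w_u$. This consequence of Shadrin's theorem is due to Ciesielski (2000); see also Passenbrunner and Shadrin (2014, thm. 1.2).

**(F3)** For increasing indices $u_i$ and increasing sites $\tau_j$, the square matrix $(N_{u_i}(\tau_j))$ has nonnegative minors. It is nonsingular if each $\tau_i$ is interior to the support of $N_{u_i}$. Knots of multiplicity up to $m$ are allowed (de Boor 1976b).

**(F4)** Let $B$ be the B-spline with knots $0,1,\ldots,m$. Then $\Phi(\omega)=\sum_{l\in\mathbb Z}B(l+m/2)e^{\mathrm il\omega}>0$ for all real $\omega$ (Schoenberg 1973).

Divide $J_u$ into $4m^2$ equal half-open *cells*. By Markov's inequality, $|s|\ge\frac12\sup_{J_u}|s|$ throughout one cell. Hence, if every cell contains at least $\kappa>0$ design points, (F1) gives
$$|c_u|\le C\kappa^{-1/p}\|s\|_{p,J_u},\qquad1\le p\le\infty.\tag{A.1}$$
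In the lattice case, call $N_u$ *long* if $w_u\ge4m^3$. For a long B-spline we may take $\kappa=w_u/(8m^3)$.

For $s=\sum c_uN_u$, define
$$s^{[l]}=\sum_{u>l}c_uN_u,\qquad U_l=I[l-m+1,l-1],\qquad \tilde U_l=I[l-m,l+m].$$
The spline $s^{[l]}$ vanishes to the left of $U_l$ and equals $s$ on $I[l,k]$. On $U_l$, only the terms with $l<u<l+m$ contribute. Each of these satisfies $I_l\subset E_u\subset\tilde U_l$.

**Lemma A.1.** In the lattice case, for every $s\in S$ and every ample run, the run contains an interval $I_l$ such that
$$\|s^{[l]}\|_{p,U_l}\le K\|s\|_{p,\tilde U_l}\tag{A.2}$$
for all $1\le p\le\infty$.

*Proof of Lemma A.1.* If the run has $q$ intervals, then it contains at least $q+m-2$ gaps $[z,z+1]$ between design points. On the run, $s'$ is a spline of order $m-1$ with $q$ pieces. By repeated use of Rolle's theorem, it has at most $q+m-3$ sign changes. If $|s|$ exceeds both of its endpoint values somewhere in a gap, then $s'$ takes both signs inside that gap. Therefore some gap satisfies
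$$\max_{[z,z+1]}|s|=\max\{|s(z)|,|s(z+1)|\}.\tag{A.3}$$

If $(z,z+1)$ contains $m$ knots $t_{l-m+1},\ldots,t_l$, then $U_l$ contains no design point, and (A.2) is trivial.

Otherwise, some $I_l$ meets the gap in an interval $J$ of length at least $1/m$, and both $z$ and $z+1$ lie in $\tilde U_l$. Let $l<u<l+m$. If $N_u$ is long, then (A.1) and $\nu(E_u)\le w_u+1$ give $\|c_uN_u\|_p\le C\|s\|_{p,J_u}$. If it is not long, then $\nu(E_u)\le C$, and (F1) with (A.3) gives $\|c_uN_u\|_p\le C\|s\|_{p,\tilde U_l}$. Summing over $u$ proves (A.2). ∎

Call a vector $\phi\in\mathbb R^X$ *centered at* $i$ if it has the following two properties:

- On each of $I[0,i-1]$ and $I[i+1,k]$, it agrees with some member of $S$.
- It is orthogonal to $N_u$ whenever $u\le i$ or $u>i+m$.

For example, $Pe_z$ is centered at $i$ when $z\in X_i$.

For $j>i$, let $\eta(i,j)$ be the least number such that $\|\phi\|_{2,I[j,k]}\le\eta(i,j)\|\phi\|_2$ for all $\phi$ centered at $i$. For $j<i$, use $I[0,j]$ in place of $I[j,k]$. Put $\eta(i,i)=1$.

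**Lemma A.2.** In the lattice case, $\eta(i,j)\le C\gamma^{d(i,j)}$. In the random case, $E\,\eta(i,j)^2\le C\gamma^{|i-j|}$.

*Proof of Lemma A.2.* Let $\phi$ be centered at $i$, and let $s\in S$ agree with it on the side containing $I_j$. Suppose that $\tilde U_l$ lies strictly between $I_i$ and $I_j$ and that (A.2) holds for $p=2$. If $j>i$, then $\langle\phi,s^{[l]}\rangle=0$, and therefore
$$\|\phi\|_{2,I[l,k]}^2\le\|\phi\|_{2,U_l}\|s^{[l]}\|_{2,U_l}\le K\|\phi\|_{2,\tilde U_l}^2.$$
If $j<i$, then using $s-s^{[l]}$ gives $\|\phi\|^2_{2,I[0,l-m]}\le(K+1)\|\phi\|^2_{2,\tilde U_l}$.

In either case, the sum of squares beyond $\tilde U_l$ is at most $K+1$ times the sum on $\tilde U_l$. Thus $M$ disjoint windows of this kind bound the tail sum of squares from $I_j$ outward by
$$\Bigl(\frac{K+1}{K+2}\Bigr)^M\|\phi\|_2^2.\tag{A.4}$$

In the lattice case, Lemma A.1 supplies $d(i,j)$ distinct indices $l$ between $i$ and $j$. Discard those within $m$ of $i$ or $j$, and retain the first and then every $(2m+1)$th of the rest. This gives $M\ge(d(i,j)-2m)/(2m+1)$ and proves the first assertion.

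In the random case, form as many disjoint blocks of $4m$ consecutive intervals as possible between $I_i$ and $I_j$. Call the middle $2m$ intervals of a block *central*. Call the block *good* if, for some central $I_l$, inequality (A.2) holds with $p=2$ for every $s\in S$. We enlarge $K$ if necessary.

Condition on the number of design points in each block. Their positions are then independent and uniform within the blocks. Let $\mu(A)$ be the conditional mean of $\nu(A)$, and let $A_0$ be a large constant depending only on $m$. There are two cases for a block.

*Case 1: some central $I_l$ has $\mu(I_l)\ge A_0$.* Consider the sets $E_u$ and the cells of $J_u$ for $l<u<l+m$. There are fewer than $m(4m^2+1)$ of these sets, and each has mean count at least $A_0/(4m^2)$. If $A_0$ is large enough, Chebyshev's inequality shows that, with probability at least $1/2$, all their counts are within a factor of two of their means. Since $\mu(E_u)\le m\mu(J_u)$, inequality (A.1) then gives $\|c_uN_u\|_2\le C\|s\|_{2,J_u}$. Hence the block is good.

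*Case 2: every central interval has mean count less than $A_0$.* The central part contains two disjoint sets $U_l$ with $I_l$ central. One of them occupies a fraction $\lambda\le1/2$ of the block. If the block has $N$ points, this set contains none of them with probability
$$(1-\lambda)^N\ge e^{-2N\lambda}\ge e^{-2mA_0}.$$
In that event the block is good.

The blocks are therefore good independently, each with conditional probability at least $c$. Taking the expectation in (A.4), with $M$ the number of good blocks, proves the second assertion. ∎

Define
$$\pi(i,j)=n_i\max_{x\in X_i,\,z\in X_j}|P(x,z)|.$$

**Lemma A.3.** In the lattice case, $\pi(i,j)\le C\gamma^{d(i,j)}$. In the random case, $E\,\pi(i,j)\le C\gamma^{|i-j|}$.

*Proof of Lemma A.3.* With $J$ ranging over intervals, put
$$\xi_u=1+\sup_{J\subset E_u}\frac{|\nu(J)-|J||}{\sqrt{1+w_u}},\qquad\bar\xi_v=\max_{|u-v|<m}\xi_u.$$
Call $u$ *dense* if $w_u\ge128m^6\xi_u^2$. For such $u$, the count of every subinterval of $E_u$ differs from its length by at most $w_u/(8m^3)$. Hence $\nu(E_u)\le2w_u$, and (A.1) gives
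$$|c_u|\le Cw_u^{-1/2}\|s\|_{2,E_u}\qquad(s\in S).\tag{A.5}$$
If $u$ is not dense, then $\nu(E_u)\le C\xi_u^2$.

Fix $z\in X_j$, and let $s=\sum c_uN_u$ agree with $Pe_z$ on $X$. Put $s_0=\sum_{u\text{ dense}}c_uN_u$ and $a_v=\|s\|_{2,I[v-2m,v+m]}$. Since $\langle s,N_v\rangle=N_v(z)$,
$$\int s_0N_v=N_v(z)-\langle s-s_0,N_v\rangle+\sum_{u\text{ dense}}c_u\Bigl(\int N_uN_v-\langle N_u,N_v\rangle\Bigr).$$

By (A.5), $\|s-s_0\|_{2,E_v}\le Ca_v$. Also, $s-s_0$ is nonzero at no more than $C\bar\xi_v^2$ design points of $E_v$. By the Cauchy–Schwarz inequality, the second term on the right is at most $C\bar\xi_va_v$ in absolute value.

Each superlevel set of $N_uN_v$ is a union of at most $C$ subintervals of $E_u$. Integrating over levels in $(0,1)$ gives
$$\Bigl|\int N_uN_v-\langle N_u,N_v\rangle\Bigr|\le C\xi_u\sqrt{1+w_u}.$$
Only indices with $|u-v|<m$ contribute. Thus, by (A.5), the third term is also at most $C\bar\xi_va_v$ in absolute value.

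The coefficient vector of $s_0$ is $\Gamma^{-1}(\int s_0N_v)_v$. For dense $u$, (F2) now gives
$$w_u|c_u|\le C\sum_v\theta^{|u-v|}\bigl(N_v(z)+\bar\xi_va_v\bigr).$$

The B-splines that are nonzero on $I_i$ have indices $i+1,\ldots,i+m$. If all of these are dense, then $n_i\max_{X_i}|s|\le2\max_{i<u\le i+m}w_u|c_u|$. If one of them, say $u$, is not dense, then $n_i\max_{X_i}|s|\le C\xi_u^2a_u$. Consequently, for any design,
$$\pi(i,j)\le C\theta^{|i-j|}+C\sum_v\theta^{|i-v|}\,\bar\xi_v^2\max_{z\in X_j}\|Pe_z\|_{2,I[v-2m,v+m]}.\tag{A.6}$$

For $z\in X_j$ we have $\|Pe_z\|_{2,I_l}\le\eta(j,l)$. In the lattice case, $\xi_u\le2$ and $\eta(j,l)\le C\gamma^{d(i,j)-|i-l|}$. We may assume that $\gamma>\theta$, and summing (A.6) gives the first assertion.

In the random case, $N=\nu(E_u)$ is binomial with mean $w_u$. The unnormalized discrepancy in the definition of $\xi_u$ is at most $2ND_N+|N-w_u|$, where $D_N$ is the Kolmogorov statistic of the points in $E_u$. The inequality
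$$\Pr(\sqrt N D_N>\lambda\mid N)\le Ce^{-2\lambda^2}$$
of Dvoretzky, Kiefer, and Wolfowitz (1956) gives $E(ND_N)^4\le CEN^2\le C(1+w_u)^2$. Also, $E(N-w_u)^4\le w_u+3w_u^2$. Hence $E\xi_u^4\le C$. Applying the Cauchy–Schwarz inequality and Lemma A.2 to (A.6), we obtain
$$E\,\pi(i,j)\le C\theta^{|i-j|}+C\sum_v\theta^{|i-v|}\gamma^{|v-j|/2}.$$
The right side decays geometrically in $|i-j|$. ∎

**Lemma A.4.** In the lattice case, let $I_j\subset W=I[a,b]$. Let $O$ be the union of the intervals $I_l\subset W$ with $d(j,l)\ge d_W(j)-2m-1$. For every $s\in S$ there is an $s_0\in S$ that vanishes on $X\setminus W$, equals $s$ on $W\setminus O$, and satisfies
$$\|s-s_0\|_{p,W}\le C\|s\|_{p,O},\qquad p=1,2.$$

*Proof of Lemma A.4.* If $d_W(j)\le2m+1$, then $O=W$, and we take $s_0=0$. Assume that $d_W(j)>2m+1$.

If $a>0$, choose $d_W(j)$ disjoint ample runs in $I[a,j-1]$, and apply Lemma A.1 to the $(m+1)$th from the left. The resulting index satisfies $l_1\ge a+m$ and $d(j,l_1)\ge d_W(j)-m-1$. Hence $I[a,l_1+m]\subset O$. If $b<k$, the same construction on the right gives $l_2\le b-m$ with $I[l_2-m,b]\subset O$. Put $l_1=0$ if $a=0$, and $l_2=k+m$ if $b=k$.

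Then $s_0=s^{[l_1]}-s^{[l_2]}$ has the stated support properties. The bound follows by applying (A.2) to the two parts of $s-s_0=(s-s^{[l_1]})+s^{[l_2]}$. ∎

### Proof of Theorems 1 and 2

Consider a B-spline of $\mathbf t^*$ that has $t^*$ as a knot. Let $w$ be the length of its support, and let $\rho_1'\le\cdots\le\rho_m'$ be the distances from $t^*$ to its other knots. By the divided difference formula, its $(m-1)$th derivative has at $t^*$ a jump of absolute size
$$(m-1)!\,w/(\rho_1'\cdots\rho_m').$$
Here $\rho_m'\le w\le2\rho_m'$ and $\rho_l'\ge\rho_l$. The jump is therefore at most $2(m-1)!/(\rho_1\cdots\rho_{m-1})$.

There are $m+1$ such B-splines. By (F1), their coefficients in $\psi$ are at most $C\sup|\psi|$ in absolute value. Since $\psi$ and $\hat f(\cdot;\mathbf t^*)$ have the same jump at $t^*$, this proves $g\le C\sup|\psi|$.

Choose among these B-splines one, say $N^*$, whose other knots are $m$ nearest neighbors of $t^*$. Its jump is at least $(m-1)!/(\rho_1\cdots\rho_{m-1})$. Hence $\hat f(\cdot;\mathbf t^*)-\beta N^*\in S$ for some $\beta$ with $|\beta|\le g$. On $X$ we have $\hat f(\cdot;\mathbf t)=P\hat f(\cdot;\mathbf t^*)$, so $\psi=\beta(N^*-PN^*)$ there. Since $0\le N^*\le1$ and $P$ is symmetric,
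$$\max_{X_j}|\psi|\le gA_j,\qquad A_j=\mathbf 1\{|j-i^*|<m\}+\sum_{|i-i^*|<m}\pi(i,j).\tag{A.7}$$

In the lattice case, Lemma A.3 now gives (3). In the random case, it gives $EA_j\le C\gamma^{|i^*-j|}$. We then take $\Xi=\sum_j\gamma_m^{-|i^*-j|}A_j$ with $\gamma_m\ge\sqrt\gamma$. Finally, $\max_{x\in X_j}\sum_z|P(x,z)|\le\sum_i\pi(i,j)$, which has bounded mean. ∎

### Proof of Corollary 1

(a) Let $q=\lceil(m-1)/\delta\rceil\le m/\delta$. A run of $qm$ intervals has length at least $q(m+\delta)\ge qm+m-1$, so it is ample. Thus $L\le m^2/\delta$, and (2) and (3) prove the assertion at design points.

For other points, note that $\beta N^*-\psi$ belongs to $S$ and obeys the same bound on $X$. It therefore suffices to show that every $s=\sum c_vN_v$ satisfies
$$|c_u|\le C_\delta A,\qquad A=\|s\|_{\infty,I[u-L-2m,u+L+2m]},\tag{A.8}$$
where $C_\delta$ depends only on $m$ and $\delta$.

Use Lemma A.1 to choose $l_1$ in the run $I[u-m-L+1,u-m]$, or put $l_1=0$ if $u-m-L+1<0$. Likewise choose $l_2$ in $I[u,u+L-1]$, or put $l_2=k+m$ if $u+L-1>k$. Then
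$$\tilde s=s^{[l_1]}-s^{[l_2]}=\sum_{l_1<v\le l_2}c_vN_v$$
has at most $2L+2m$ terms, includes the term $u$, and satisfies $\|\tilde s\|_\infty\le CA$. By (A.1), the coefficients of its long terms are at most $CA$ in absolute value. Subtract those terms. It remains to recover boundedly many coefficients, all with $w_v<4m^3$, from data values bounded by $CA$.

Define strictly increasing integers
$$\tau_v=\max_{1\le l\le v}\bigl(\lceil t_{l-m}+\delta/2\rceil+v-l\bigr).$$
For $l\le v$,
$$t_v-t_{l-m}\ge(m+\delta)\bigl(\lfloor(v-l)/m\rfloor+1\bigr)\ge v-l+1+\delta.$$
It follows that
$$t_{v-m}+\delta/2\le\tau_v\le t_v-\delta/2.\tag{A.9}$$

Form the matrix $(N_v(\tau_{v'}))$ for the remaining indices. It is block diagonal, with one block for each component of the union of the open supports. After an integer translation, each block involves boundedly many knots and sites in an interval of bounded length. There are finitely many possible patterns of sites and relative indices. For each pattern, the knots range over a compact set of nondecreasing sequences satisfying (A.9).

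On this compact set the block is nonsingular by (F3). No site is an $m$-fold knot, since $(t_{v-m},t_v)$ contains at most $m-1$ knots. The entries are therefore continuous in the knots (Schumaker 1981, chap. 4). Compactness bounds the inverses by $C_\delta$, which proves (A.8).

(b) On $[0,n]$, write $s\in S$ as $\sum_{l=1-m}^{n-1}b_lB(\cdot-l)$, and use this finite sum to extend $s$ to the line. Its values at integers outside $X$ involve only the first $m$ and the last $m$ coefficients. Because $n_0,n_k\ge m$, these coefficients are bounded by $C$ times the largest value of $|s|$ at the first $m$, respectively last $m$, design points.

Since $m/2$ is an integer, (F4) shows that convolution with $(B(l))_{l\in\mathbb Z}$ has an exponentially decaying inverse. Hence, for some $\theta_1<1$ depending only on $m$,
$$|s(x)|\le C\sum_{z\in X}\theta_1^{|x-z|}|s(z)|,\qquad0\le x\le n.\tag{A.10}$$
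Together with (F1) and $\nu(E_u)=w_u$, this gives
$$c\sum_uw_uc_u^2\le\int_0^n s^2\le C\|s\|_2^2\le C\sum_uw_uc_u^2.$$

Thus the band matrix $(\langle N_u,N_v\rangle/\sqrt{w_uw_v})$ and its inverse have bounded spectral norms. By Demko (1977), the entries of the inverse decay geometrically, with constants determined by these norms and the bandwidth. It follows that $|P(x,z)|\le C\gamma^{|l-j|}/\sqrt{n_ln_j}$ for $x\in X_l$ and $z\in X_j$. In particular, $\|Pe_z\|_{2,I_l}\le C\gamma^{|l-j|}$.

Now (A.6) and (A.7) prove the assertion at design points. At most $|x-z|+1$ knots separate $x$ and $z$. Applying (A.10) to $\beta N^*-\psi$, with $\gamma>\theta_1$, extends the assertion to all $x$. ∎

### Proof of Theorem 3

Fix $x\in X_j$ and an integer $D\ge0$. On either side of $j$, the indices $l$ with $d(j,l)=D$ are consecutive and number at most $L$. Only the farthest of them can have $n_l\ge m$, because such an interval is itself ample.

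The farthest interval contributes at most $\pi(l,j)\le C\gamma^D$ to $\|Pe_x\|_1$. The others contain at most $mL$ design points in total. By Lemma A.2 and the Cauchy–Schwarz inequality, they contribute at most $C\sqrt L\gamma^D$. The interval $I_j$ contributes at most $\pi(j,j)\le C$. Summation gives
$$\sum_{l:\,d(j,l)\ge D}\|Pe_x\|_{1,I_l}\le C\sqrt L\,\gamma^D.\tag{A.11}$$
The case $D=0$ is (4).

Let $P_W$ be the local hat matrix. Inequality (A.11) also holds for $P_W$, since restriction to $W$ preserves $d$ and does not increase $L$. Choose $s\in S$ that agrees with $P_We_x$ on $X\cap W$, and take $s_0$ from Lemma A.4. We have $\langle s_0,r\rangle=0$, and $s-s_0$ is a polynomial of degree less than $m$ on each knot interval. Therefore
$$\hat f_W(x)-\hat f(x;\mathbf t)=\sum_{X\cap W}sr=\sum_{X\cap W}(s-s_0)r=\sum_{X\cap W}(s-s_0)\bar r.$$
The last sum is at most $CH\|s\|_{1,O}$ in absolute value, and (A.11) gives (5).

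If $h_n\ge4m^3$ and $a+m\le j\le b-m$, then every B-spline that is nonzero on $I_j$ is long and has $E_u\subset W$. Applying (A.1) with $p=\infty$ to the difference of the two fits extends (5) to $I_j$. ∎

### Proof of Theorem 4

If $S(m,\mathbf t^*)$ and $S$ have the same restriction to $X$, then $\Delta=\Delta_W=0$. Otherwise, let $\phi$ be a unit vector in the larger restricted space that is orthogonal to the smaller one. Then $\sqrt\Delta=|\langle r,\phi\rangle|$, and $\phi$ is centered at $i^*$. Define $O$ as in Lemma A.4, with $j=i^*$. By Lemma A.2, the norm of $\phi$ on $O\cup W^c$ is at most $\varepsilon=C\gamma^{d_W(i^*)}$.

Let $s\in S$ agree with $P_W(\phi|_W)$ on $X\cap W$, and take $s_0$ from Lemma A.4. Since $\langle s_0,\phi\rangle=0$,
$$\|s\|_{2,W}^2=\sum_{X\cap W}s\phi=\sum_{X\cap O}(s-s_0)\phi\le C\varepsilon\|s\|_{2,W}.$$
Thus $\phi_W=(\phi-s)\mathbf 1_W$ satisfies $\|\phi-\phi_W\|_2\le C\varepsilon$.

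Suppose that $C\varepsilon<1$. Then $\phi_W\ne0$, and it spans the orthogonal complement of the smaller local space in the larger one. The unit vector $\tilde\phi=\phi_W/\|\phi_W\|_2$ satisfies $\sqrt{\Delta_W}=|\langle r,\tilde\phi\rangle|$ and $\|\phi-\tilde\phi\|_2\le2C\varepsilon$. This proves the result. If $C\varepsilon\ge1$, the result follows from $\Delta,\Delta_W\le\|r\|_2^2$. ∎

### Proof of Theorem 5

We use the classical Peano kernel of a vector $\phi$ on $X=\{0,\ldots,n-1\}$, namely
$$V_\phi(z)=\sum_{x\in X}\phi(x)\,(x-z)_+^{m-1}/(m-1)!.$$
The vectors orthogonal to the polynomials of degree less than $m$ are exactly those of the form
$$\phi(x)=\sum_{i=0}^m(-1)^{m-i}\binom mi v_{x-i},\tag{A.12}$$
where $v_l=0$ unless $0\le l\le n-1-m$. For such a vector, $V_\phi=\sum_lv_lB(\cdot-l)$. It is orthogonal to $S$ if and only if $V_\phi$ vanishes at the interior knots. This criterion also holds, counting multiplicities, for knots of multiplicity up to $m-1$.

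(a) Put $Q=q+m$, $\alpha_0=\alpha_q=1$, and $\alpha_l=q^{-1/2}$ for $0<l<q$. Choose $V=\sum_{l=0}^qv_lB(\cdot-l)$ such that
$$V(l+m/2)=(-1)^l\alpha_l,\qquad0\le l\le q.$$
The matrix of this system is symmetric Toeplitz, and by (F4) its eigenvalues lie in $[c,1]$. Its inverse has diagonal entries at least one and, by (F3), checkerboard signs. Hence $\|v\|_2\le C$ and $(-1)^lv_l\ge\alpha_l$.

There is thus no cancellation in (A.12). The corresponding vector $\phi$ on $\{0,\ldots,Q\}$ satisfies
$$\|\phi\|_2\le C,\qquad|\phi(0)|\ge1,\qquad|\phi(Q)|\ge1,\qquad\|\phi\|_1\ge\sqrt q.\tag{A.13}$$
Choose zeros $z_l\in(l-1+m/2,\,l+m/2)$ of $V$ for $1\le l\le q$. By (F3), the multiples of $V$ are the only combinations of $B,\ldots,B(\cdot-q)$ that vanish at all of these points.

Take $n=RQ+1$. Place simple knots at $z_l+iQ$ for $0\le i<R$. For the moment, also place knots of multiplicity $m-1$ at $iQ$ for $0<i<R$. Then $k=Rq+(R-1)(m-1)$.

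A Peano kernel that vanishes at these knots splits at the points $iQ$ into splines supported on the intervals $[iQ,(i+1)Q]$. Each piece is a multiple of $V(\cdot-iQ)$. The orthogonal complement of $S$ in $\mathbb R^X$ is therefore spanned by the $R$ vectors $\phi_i=\phi(\cdot-iQ)$. Since $n-R=k+m$, the design matrix has full column rank. The Gram matrix $\Lambda$ of the $\phi_i$ is tridiagonal, with diagonal entries $\|\phi\|_2^2$ and adjacent entries $\phi(0)\phi(Q)$.

Let $t^*=m/2$ and $y(x)=(x-t^*)_+^{m-1}/(m-1)!$. This function is itself a refined fit, so $0<g\le C$ and $\psi=y-Py$ on $X$. Also, $\langle y,\phi_i\rangle=V(t^*-iQ)$ equals one for $i=0$ and zero otherwise. The cofactor formula and Hadamard's inequality give
$$|\psi(RQ)|=\frac{|\phi(Q)|\,|\phi(0)\phi(Q)|^{R-1}}{\det\Lambda}\ge\|\phi\|_2^{-2R}.$$

Now separate each multiple knot $iQ$ into simple knots in $(iQ-\varepsilon,iQ]$. Because the design matrix has full column rank, $P$ varies continuously. For small $\varepsilon$ we retain at least half of the lower bound. By (A.13), $|\psi(RQ)|\ge c^Rg$.

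The counts $n_j$ are periodic with period $Q-1$ and sum to $Q$ over a period, except that the last interval has one extra point. Every run of $(m-1)(Q-1)$ intervals is therefore ample. Thus $L\le(m-1)(Q-1)\le m^2q$.

(b) Take $R=1$ in the same construction. Then $P$ is the identity minus $\phi\phi'/\|\phi\|_2^2$, and (A.13) gives $\sum_z|P(0,z)|\ge c\sqrt q-1$. The sum is also at least one, because $P$ reproduces constants. Averaging the two bounds proves (b).

(c) Let $\vartheta=0$ for odd $m$ and $\vartheta=1/2$ for even $m$. For large $k$, take $n=k+2m$ and $t_j=m+\vartheta+j-1$ for $1\le j\le k$. Then $h_n=m$ and $n_0,n_k\ge m$.

In (A.12), take $v_l=(-1)^l$ for $0\le l\le n-1-m$, so that $\|\phi\|_\infty\le2^m$. On $[m-1,n-m]$, the kernel $V_\phi$ equals $\sum_{l\in\mathbb Z}(-1)^lB(\cdot-l)$. By the symmetry of $B$, it vanishes at the knots, so $\phi\perp S$. Midway between consecutive interior knots, its absolute value is $\Phi(\pi)>0$.

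Let $t^*$ be the midpoint of a middle knot interval, and let $y(x)=(x-t^*)_+^{m-1}/(m-1)!$. Then $g\le C$, and
$$2^m\|\psi\|_1\ge|\langle\psi,\phi\rangle|=|V_\phi(t^*)|=\Phi(\pi).$$

Suppose that a uniform exponential bound held. Translate by integers to keep $t^*$ fixed, and let $k\to\infty$. By dominated convergence, a subsequence of the vectors $\psi$ converges in $\ell_1(\mathbb Z)$ to a nonzero sequence. This limit is orthogonal to every integer translate of $(B(x-\vartheta))_{x\in\mathbb Z}$. Its Fourier transform is continuous, and its product with a nonzero trigonometric polynomial vanishes identically. The limit must therefore be zero, which is a contradiction. ∎
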